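# Pairwise Certificates for Finite Adaptability under Right Hand Side Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear optimization problems with continuous variables and a right hand side that ranges over a $d$-dimensional polytope. The decision-maker prepares finitely many contingency plans and implements one of them after observing the scenario. Fix a target cost that re-optimization can guarantee. If there are $k+1$ scenarios no two of which share a plan meeting the target, then $k$ plans are not enough. We ask whether this is the only obstruction, and show that it nearly is: when no such scenarios exist, $O(k\log^{d-1}(2k))$ plans meet the target. The constant depends only on the polytope, and not on the size or the data of the linear program. We show that the constant must grow with the dimension and with the number of vertices. We also show that with matrix uncertainty, or with binary variables, no such bound holds even when the polytope is a square.

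## 1 Introduction

Finite adaptability, introduced by Bertsimas and Caramanis ([2], [3]), replaces the single solution of robust optimization by $k$ contingency plans. Much of the later theory concerns what these plans can achieve. This includes convergence to full adaptability ([10], [12]) and the number of plans that suffices for exactness ([8], [11]). Showing what $k$ plans *cannot* achieve is a different task, because every partition of the uncertainty set must be ruled out. Branch-and-bound ([14]) does this by enumerating assignments of scenarios to plans, and its tree can be exponentially large.

A shorter route is suggested in [2]. There, duality produces groups of scenarios that no region of a good partition may contain, and the authors observe that a few such conditions might rule out all small partitions. In their one-dimensional example, conditions on pairs of scenarios do so. They do not address whether short certificates exist in general.

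The simplest certificate is a list of $k+1$ scenarios, every two of which are too expensive to serve with a common plan. We ask how much is lost by using only these. In $k$-center clustering the analogous bound is tight within a factor of two, because of the triangle inequality ([7]). Here there is no triangle inequality, and many scenarios can be compatible in pairs while no three share a plan. Nevertheless, for right hand side uncertainty over a fixed polytope, little is lost.

**Contributions and Paper Outline**

In Section 2 we state the main result. For continuous variables and right hand side uncertainty over a fixed $d$-dimensional polytope, the largest number $\nu$ of pairwise incompatible scenarios determines the number of plans needed within a factor $O(\log^{d-1}(2\nu))$. There is no loss in cost and no continuity assumption. To our knowledge, this is the first general lower bound for finite adaptability that is proved nearly tight in dimension greater than one. The closest results are algorithmic. Kedad-Sidhoum, Medvedev and Meunier ([10]) solve the right hand side problem for segments, and for $k\le3$ when the polytope has boundedly many vertices. Cardinal, Goaoc and Wajsbrot ([4]) view finite adaptability as a hitting problem, and solve it in polynomial time when $k$, $d$ and the number of variables are all fixed.

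In Sections 3 and 4 we prove the result. Geometrically, it bounds the piercing number of the parallel sections of a convex set by their packing number. The theorem of Alon and Kleitman ([1]) for convex sets in $\mathbb R^n$ requires intersections of $n+1$ sets. Pairwise intersections suffice for translates and homothets ([5]) and for axis-parallel boxes ([9]), with bounds that depend on $n$. Our sections need not have any of these shapes, and our bound does not depend on $n$. Its form is that of Károlyi's bound for boxes ([9]), and like his proof, ours loses one logarithm per dimension. We also use two standard devices, the Whitney decomposition and the segment tree, both in logarithmic coordinates.

In Section 5 we give examples showing that the dependence on the polytope is necessary, and that the result fails for matrix uncertainty and for discrete variables.

## 2 The Basic Setup

Let $\mathcal P\subset\mathbb R^d$ be a polytope of dimension $d\ge1$, whose points we call scenarios. Let $b(\xi)\in\mathbb R^m$ be affine in $\xi$, and let $X\subseteq\mathbb R^n$ be a polyhedron. For $\mathcal R\subseteq\mathcal P$, define

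$$
\mathrm{Robust}(\mathcal R)\triangleq\left[\begin{array}{ll}\min: & c'x\\ \text{s.t.}: & Ax\ge b(\xi),\quad\forall \xi\in\mathcal R\\ & x\in X\end{array}\right],\tag{2.1}
$$

with value $+\infty$ if the problem is infeasible. As in [2], there are no here-and-now variables, and

$$
\mathrm{ReOpt}(\mathcal P)\triangleq\sup_{\xi\in\mathcal P}\mathrm{Robust}(\{\xi\}),\qquad
\mathrm{Adapt}_k(\mathcal P)\triangleq\inf_{\mathcal P=\mathcal P_1\cup\dots\cup\mathcal P_k}\ \max_j\ \mathrm{Robust}(\mathcal P_j).
$$

The regions may overlap. We assume that $\mathrm{ReOpt}(\mathcal P)$ is finite. The bound we study is

$$
\mathrm{Pair}_k(\mathcal P)\triangleq\sup_{\xi_0,\dots,\xi_k\in\mathcal P}\ \min_{i<j}\ \mathrm{Robust}(\{\xi_i,\xi_j\}).
$$

Taking all the scenarios equal gives $\mathrm{Pair}_k(\mathcal P)\ge\mathrm{ReOpt}(\mathcal P)$. Among $k+1$ scenarios, two lie in the same region, so $\mathrm{Pair}_k(\mathcal P)\le\mathrm{Adapt}_k(\mathcal P)$.

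Fix a real target $v\ge\mathrm{ReOpt}(\mathcal P)$. An improvement of $\eta$, in the language of [2], corresponds to $v=\mathrm{Robust}(\mathcal P)-\eta$.

**Definition 1** *A set $\mathcal R\subseteq\mathcal P$ is **servable** if some $x\in X$ has $c'x\le v$ and $Ax\ge b(\xi)$ for all $\xi\in\mathcal R$. Two scenarios are **compatible** if they form a servable set. We write $\tau(\mathcal R)$ for the least number of servable sets that cover $\mathcal R$, and $\nu(\mathcal R)$ for the largest number of pairwise incompatible scenarios in $\mathcal R$. Either may be infinite.*

Let $s(\mathcal P)$ be the least number of $d$-simplices whose union is $\mathcal P$. We write $\log$ for the logarithm to base two.

**Proposition 1** *For each $d$ there is a constant $C_d$ such that the following holds for every problem (2.1).*

*(1) For every target $v\ge\mathrm{ReOpt}(\mathcal P)$ at which $\nu=\nu(\mathcal P)$ is finite,*
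$$\nu\ \le\ \tau(\mathcal P)\ \le\ C_d\,s(\mathcal P)\,\nu\log^{d-1}(2\nu).$$

*(2) For every $k\ge1$, with $k'=\lceil C_d\,s(\mathcal P)\,k\log^{d-1}(2k)\rceil$,*
$$\mathrm{Adapt}_{k'}(\mathcal P)\ \le\ \mathrm{Pair}_k(\mathcal P)\ \le\ \mathrm{Adapt}_k(\mathcal P).$$

Part (2) follows from part (1). If $\mathrm{Pair}_k(\mathcal P)$ is finite, take it as the target. Then among any $k+1$ scenarios two are compatible, so $\nu\le k$. The lower bound in part (1) is immediate, and the upper bound occupies Sections 3 and 4. We first record the consequence for certificates.

**Proposition 2** *Suppose that the data and the target $v\ge\mathrm{ReOpt}(\mathcal P)$ are rational, and that $\mathcal P$ is given by its vertices. If $k'$ plans cannot guarantee cost $v$, then there is a certificate that $\mathrm{Adapt}_k(\mathcal P)>v$ whose size and verification time are polynomial in $k$ and the input size.*

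PROOF. By Proposition 1 there are $k+1$ pairwise incompatible scenarios. Write $X=\{x:Gx\ge g\}$. By Farkas' lemma, $\xi$ and $\omega$ are incompatible if and only if some $(y_1,y_2,y_3,y_0)\ge0$ satisfies
$$A'(y_1+y_2)+G'y_3=y_0c,\qquad y_1'b(\xi)+y_2'b(\omega)+y_3'g>y_0v.$$
We may choose this vector on an extreme ray of the cone defined by the equation and the sign constraints. That cone does not depend on the scenarios, so the vector can be taken of polynomial size. Fix one such vector for each pair. The $k+1$ scenarios, written as convex combinations of the vertices, now satisfy a rational system of weak and strict linear inequalities. This system therefore has a solution of polynomial size ([13]). That solution and the multipliers form the certificate. □

The proof of Proposition 1 uses only two facts about (2.1).

**(F1)** Single scenarios are servable, as are subsets and convex hulls of servable sets. If $\mathcal R_1,\dots,\mathcal R_N$ are servable and $\lambda$ is a probability vector, then the Minkowski average $\sum_j\lambda_j\mathcal R_j$ is servable, by the same average of the plans.

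**(F2)** The compatible pairs form a closed set, since they are the projection of a polyhedron.

Both facts also hold for any compact convex set $Z\subseteq\mathcal P\times\mathbb R^n$ with nonempty sections $Z_\xi=\{x:(\xi,x)\in Z\}$, where a set of scenarios is servable if its sections have a common point. The proof thus also gives a $(p,2)$-theorem: if two of every $k+1$ sections meet, then $k'$ points pierce all the sections, whatever the value of $n$.

## 3 A Geometric View of Compatibility

In this section we reduce Proposition 1 to a decomposition of boxes. Throughout Sections 3 and 4, the target is fixed and $k=\nu(\mathcal P)$ is finite.

### 3.1 Segments and Cells

In one dimension the certificate is exact. This is the classical greedy argument for intervals.

**Lemma 1** *Every segment $L\subseteq\mathcal P$ can be split into at most $\nu(L)$ servable segments.*

PROOF. Identify $L$ with $[0,1]$ and let $N=\nu(L)$. Put $t_0=0$, and let $t_{j+1}$ be the largest point of $[t_j,1]$ that is compatible with $t_j$. It exists by (F2), and $[t_j,t_{j+1}]$ is servable by (F1). We must show that $t_N=1$.

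If not, put $y_N=1$. Any $y_{j+1}>t_{j+1}$ is incompatible with $t_j$, and hence, by (F2), with some $y_j\in(t_j,y_{j+1})$. Working downward gives $y_0<\dots<y_N$ in which consecutive points are incompatible. A compatible pair would make the segment between its points servable, so all pairs are incompatible. This contradicts $\nu(L)=N$. □

It suffices to prove Proposition 1 for each of the $s(\mathcal P)$ simplices. Fix one of them and one of its vertices. After an affine change of coordinates, the vertex is the origin and the simplex is $\Sigma=\{\xi\ge0:\sum_i\xi_i\le1\}$. Let $U=[0,1/d]^d\subseteq\Sigma$.

For $p\in U$, we collect the displacements between compatible scenarios that start at or below $p$:
$$D(p)\triangleq\{\omega-\xi:\ \xi,\omega\in\Sigma\text{ are compatible and }\xi\le p\}.$$
Averaging a compatible pair with the origin shows that, for $p,\bar p\in U$,
$$u\in D(p),\quad 0\le t\le1,\quad tp\le\bar p\qquad\Longrightarrow\qquad tu\in D(\bar p).\tag{3.1}$$
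In particular, $D(p)$ grows with $p$.

A **cell** of order $r\le d$ with base $p\in U$ is a set
$$p+[0,u_1]+\dots+[0,u_r],\qquad\text{where } d\,u_j\in D(p)\text{ for all } j.$$
Cells need not be servable, but small copies of them are.

**Lemma 2** *If $N$ cells cover $U$, then $(2d(d+1))^dN$ servable sets cover the corner $\Sigma_0=\{\xi\in\Sigma:\sum_i\xi_i\le d/(d+1)\}$.*

PROOF. By adding zero vectors, we may assume that each cell has order $d$. Choose $\xi_j\le p$ compatible with $\xi_j+du_j$. By (F1), the set $\mathcal R=\frac1d\sum_j[\xi_j,\xi_j+du_j]$ is servable. The cell equals $w+\mathcal R$, where $w=p-\frac1d\sum_j\xi_j$ lies in $U$.

Let $\theta=1/(2(d+1))$. The cubes $g+\theta U$, for $g\in\Sigma_0\cap\frac\theta d\mathbb Z^d$, cover $\Sigma_0$, and there are at most $(2d(d+1))^d$ of them. Each is covered by $N$ sets of the form
$$g+\theta(w+\mathcal R)=\theta\mathcal R+(1-\theta)\zeta,\qquad \zeta=\frac{g+\theta w}{1-\theta}.$$
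The coordinates of $g$ sum to at most $1-2\theta$, and those of $w$ to at most one. Hence $\zeta\in\Sigma$, and these sets are servable by (F1). □

The corners at the $d+1$ vertices cover the simplex. So it remains to cover $U$ by $O(k\log^{d-1}(2k))$ cells.

By Lemma 1, we can split each coordinate axis of $U$ into at most $k$ servable segments. We call the coordinates of their endpoints the **marks** of that axis. The grid of marks already gives a cover by $(dk)^d$ cells. To do better we must use displacements available away from the axes. The difficulty is that (3.1) shrinks a displacement when we move it toward a face. Thus $D(p)$ can change over arbitrarily many scales near the boundary.

### 3.2 Crossed Boxes

A **box** is a set $[p,q]=\{\xi:p\le\xi\le q\}\subseteq U$. Its free coordinates are those with $p_i<q_i$, and their number is its dimension. A **sub-box** is a box contained in it that has the same free coordinates.

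**Definition 2** *A box $[p,q]$ with set of free coordinates $I$ is **crossed** if some $u\in D(p)$ vanishes outside $I$ and has $u_i\ge q_i-p_i$ for some $i\in I$. The **weight** of a finite family of boxes is the sum of $\nu(B)$ over its members $B$.*

Since $D(p)$ grows with $p$, a sub-box of a crossed box is crossed. The next lemma is the main step, and we prove it in Section 4.

**Lemma 3** *Every box $J$ of positive dimension is covered by a finite family of crossed sub-boxes of weight at most $C\log(2k)\,\nu(J)$, where $C$ depends only on $d$.*

PROOF OF PROPOSITION 1. Let $c_1=d$ and $c_r=2dr\,C\log(2k)\,c_{r-1}$. We show by induction that every box $J$ of dimension $r\ge1$ is covered by at most $c_r\nu(J)$ cells of order $r$ with bases in $J$.

For $r=1$, Lemma 1 splits $J$ into at most $\nu(J)$ servable segments $[p,p+u]$ with $u\ge0$. Cut each into $d$ equal pieces. A piece has the form $\bar p+[0,u/d]$ with $\bar p\ge p$, so it is a cell.

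For $r\ge2$, let $B=[p,q]$ be one of the crossed sub-boxes given by Lemma 3. By (3.1) we may scale the vector $u$ of Definition 2 so that $u_i=q_i-p_i$. Cut $B$ into $d$ slabs of equal thickness in coordinate $i$. For $\xi$ in a slab, the segment from $\xi$ to $\xi-u/d$ stays in the affine hull of $B$, and it traverses the full thickness in coordinate $i$. It therefore meets one of the $2r$ facets of the slab. Hence $B$ is covered by $2dr$ sets $F+[0,u/d]$, where $F\subseteq B$ is a box of dimension $r-1$.

By induction, $F$ is covered by at most $c_{r-1}\nu(B)$ cells of order $r-1$. Each has a base $\bar p\in F$, so $\bar p\ge p$ and $u\in D(\bar p)$. Adding $[0,u/d]$ therefore turns it into a cell of order $r$. Summing over $B$ completes the induction.

Taking $J=U$ gives at most $c_dk$ cells. By Lemma 2,
$$\tau(\mathcal P)\le s(\mathcal P)\,(d+1)\,(2d(d+1))^d\,c_d\,k,$$
and $c_d$ equals $\log^{d-1}(2k)$ times a constant that depends only on $d$. □

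The proof also shows that simple plans suffice. Each plan it constructs is an average of $d$ solutions of two-scenario problems and one nominal solution, and each region is a possibly degenerate parallelotope.

## 4 Decomposing a Box

We now prove Lemma 3. Fix a box $J$ with upper corner $h$, set of free coordinates $I$, and dimension $r=|I|\ge1$. We use the logarithmic coordinates
$$z_i(\xi)\triangleq\ln(h_i/\xi_i)\in[0,\infty],\qquad i\in I.$$
In these coordinates, scaling toward the origin is a translation. For a sub-box $B=[p,q]$ of $J$, write $z_i^-(B)=z_i(q)$ and $z_i^+(B)=z_i(p)$ for the smallest and largest values of $z_i$ on $B$. Whenever we define a box by inequalities or by intersection, we discard it if it is empty or has dimension less than $r$.

**Lemma 4** *A sub-box $B=[p,q]$ of $J$ is crossed in each of the following cases.*

*(1) For some $i\in I$, no mark of axis $i$ lies strictly between $p_i$ and $q_i$.*

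*(2) For some $i\in I$, we have $z_i^+(B)-z_i^-(B)\le z_i^-(B)/k$.*

*(3) There are compatible $\xi,\omega\in J$ and a real $\sigma\ge0$ such that*
$$z_j(\xi)+\sigma\ge z_j^+(B)\ \text{ for all } j\in I,\qquad z_i(\omega)+\sigma\le z_i^-(B)\ \text{ for some } i\in I.$$

PROOF. Let $e_i$ be the $i^{th}$ unit vector.

(1) There are consecutive marks with $y\le p_i<q_i\le y'$. Since $ye_i\le p$, we have $(y'-y)e_i\in D(p)$.

(2) The hypothesis says that $p_i>0$ and $(q_i/p_i)^k\le h_i/q_i$. The marks cut $[q_i,h_i]$ into at most $k$ intervals, so one of them, $[y,y']$, has $y'/y\ge q_i/p_i$. We have $(y'-y)e_i\in D(ye_i)$. Applying (3.1) with $t=p_i/y$ gives $p_i(y'/y-1)e_i\in D(p)$. This vector has length at least $q_i-p_i$.

(3) Let $t=e^{-\sigma}$. The hypothesis gives $t\xi_j\le p_j$ for $j\in I$, and $t\omega_i\ge q_i$. Outside $I$, the points $\xi$, $\omega$ and $p$ agree. Hence $t\xi\le p$, and by (3.1) the vector $u=t(\omega-\xi)$ lies in $D(p)$. It vanishes outside $I$ and has $u_i\ge q_i-p_i$. □

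Part (3) converts a failure to be crossed into incompatibility. Call two sets **separated** if no point of one is compatible with a point of the other. Pairwise incompatible points chosen in separated sets remain pairwise incompatible when pooled. Therefore *a family of pairwise separated sub-boxes of $B$ has weight at most $\nu(B)$.*

### 4.1 Comparable Scales

We first treat boxes on which $\|z\|_\infty$ varies by a bounded factor. Here we can subdivide as in a Whitney decomposition.

**Lemma 5** *Let $0<\alpha<\beta<\infty$. Let $B$ be a sub-box of $J$ on which $z_j\le\beta$ for all $j\in I$, and $z_i\ge\alpha$ for some fixed $i\in I$. Then $B$ is covered by crossed sub-boxes of weight at most $(1+6^rL)\,\nu(B)$, where $L=\lceil\log(k\beta/\alpha)\rceil$.*

PROOF. Divide the cube $[0,\beta]^I$, in the coordinates $z$, into a grid of cubes of side $\rho=2^{-\ell}\beta$. Call their intersections with $B$ the boxes of level $\ell$. Start with $B$ at level zero, and repeatedly replace each uncrossed box by its at most $2^r$ children on the next level. At level $L$ we have $\rho\le\alpha/k$, so every box is crossed by Lemma 4(2), and the process stops.

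Let $Q$ and $Q'$ be uncrossed boxes of the same level, and let $\xi\in Q$ and $\omega\in Q'$ be compatible. We have $z_j(\xi)+\rho\ge z_j^+(Q)$ for all $j$. Since $Q$ is uncrossed, Lemma 4(3) with $\sigma=\rho$ gives
$$z_j(\omega)+\rho>z_j^-(Q)\ge z_j(\xi)-\rho\qquad\text{for all } j\in I.$$
By symmetry, $\|z(\xi)-z(\omega)\|_\infty<2\rho$.

Distinct grid cubes whose indices agree modulo three in every coordinate are at distance at least $2\rho$. Thus the uncrossed boxes of one level fall into $3^r$ classes, each pairwise separated. Their weight is at most $3^r\nu(B)$, and the weight of their children is at most $6^r\nu(B)$. Every box in the final cover is either $B$ or a child of an uncrossed box on one of the levels $0,\dots,L-1$. □

### 4.2 Distant Scales

The number of scales of $\|z\|_\infty$ is not bounded in terms of $k$, so we cannot apply Lemma 5 to each of them. We group the scales instead.

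Let $\Lambda=2^{r+1}$. A **range** is an interval $[\alpha,\beta]$ with $\alpha<\beta$, where $\alpha$ is an integer power of $\Lambda$, and $\beta$ is either such a power or $\infty$. A **pattern** is a pair $(S,\kappa)$ with $\emptyset\ne S\subseteq I$ and $\kappa\in\{0,\dots,r\}$. There are at most $M=(r+1)2^r$ patterns. A range and a pattern define the **block**
$$\left\{\xi\in J:\ \begin{array}{ll}2^{-\kappa}\alpha\le z_i(\xi)\le\beta, & \forall i\in S\\ z_j(\xi)\le 2^{-\kappa-1}\alpha, & \forall j\in I\setminus S\end{array}\right\}.\tag{4.1}$$

Every point of $J$ with $\|z\|_\infty\in[\alpha,\beta]$ lies in one of the sets (4.1) for this range. Indeed, one of the $r+1$ disjoint intervals $(2^{-\kappa-1}\alpha,2^{-\kappa}\alpha)$ contains none of the $r$ coordinates of $z$. We then take $S=\{i:z_i\ge2^{-\kappa}\alpha\}$.

**Lemma 6** *For any finite collection of ranges with disjoint interiors, the uncrossed blocks have weight at most $4M\nu(J)$.*

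PROOF. Fix a pattern $(S,\kappa)$. List its uncrossed blocks as $B_1,B_2,\dots$, in decreasing order of their ranges $[\alpha_\ell,\beta_\ell]$. Then
$$\beta_{\ell+1}\le\alpha_\ell\le\beta_\ell/\Lambda.$$
It suffices to show that $B_\ell$ and $B_{\ell'}$ are separated whenever $\ell'\ge\ell+4$.

Suppose that $\xi\in B_\ell$ and $\omega\in B_{\ell'}$ are compatible. We show that $B=B_{\ell+2}$ is crossed, using Lemma 4(3) with $\sigma=2^{-\kappa-1}\alpha_{\ell+2}$. For $j\in I\setminus S$, we have $z_j(\xi)+\sigma\ge\sigma\ge z_j^+(B)$. For $j\in S$, we have
$$z_j(\xi)\ \ge\ \alpha_\ell/\Lambda\ \ge\ \alpha_{\ell+1}\ \ge\ \beta_{\ell+2}\ \ge\ z_j^+(B).$$
Finally, for $i\in S$, we have
$$z_i(\omega)\ \le\ \beta_{\ell'}\ \le\ \alpha_{\ell+3}\ \le\ \alpha_{\ell+2}/\Lambda\ \le\ \sigma,$$
and hence $z_i(\omega)+\sigma\le2\sigma\le z_i^-(B)$. Thus $B$ is crossed, a contradiction. □

PROOF OF LEMMA 3. We choose the ranges according to the marks. Let $E$ be the set of values $\ln(h_i/y)$, where $i\in I$ and $y\in(0,h_i)$ is a mark of axis $i$. Then $|E|\le rk$. For each $\zeta\in E$, find the integer $\ell$ with $\Lambda^\ell\le\zeta<\Lambda^{\ell+1}$, and declare $\Lambda^\ell$, $\Lambda^{\ell+1}$ and $\Lambda^{\ell+2}$ to be cut points. Declare $1$ to be a cut point as well.

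Let $\alpha_0$ be the smallest cut point. No element of $E$ is smaller than $\alpha_0$, so the box $J_0=\{\xi\in J:\|z(\xi)\|_\infty\le\alpha_0\}$ is crossed by Lemma 4(1).

The cut points divide $[\alpha_0,\infty]$ into at most $3rk+1$ elementary ranges. Consider an elementary range $[\alpha,\beta]$ with $\beta>\Lambda\alpha$. We claim that $E$ does not meet $[\alpha/\Lambda,\beta)$. An element of $[\alpha/\Lambda,\Lambda\alpha)$ would make $\Lambda\alpha$ a cut point, and an element of $[\Lambda\alpha,\beta)$ would also create a cut point in $(\alpha,\beta)$. This proves the claim. On a block of this range, each coordinate $z_i$ with $i\in S$ stays in $[\alpha/\Lambda,\beta]$, so the block is crossed by Lemma 4(1).

Consequently, an uncrossed block of an elementary range has $\beta=\Lambda\alpha$. Lemma 5 applies to it with the bounds $\alpha/\Lambda$ and $\Lambda\alpha$, and so with $L=\lceil\log(k\Lambda^2)\rceil$.

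Arrange the elementary ranges, in order, as the leaves of a binary tree of depth at most $H=\lceil\log(3rk+1)\rceil$. Assign to each node the union of the ranges of its leaves. Our family consists of:

(a) the box $J_0$ and the crossed blocks of the root;

(b) the boxes $B\cap B'$, where $B$ is an uncrossed block of a node and $B'$ is a crossed block of one of its children;

(c) the boxes given by Lemma 5 for each uncrossed block of a leaf.

All of these boxes are crossed.

To see that they cover $J$, take a point $\xi\notin J_0$ in the relative interior of $J$, lying on none of the finitely many hyperplanes that bound the blocks. No set (4.1) containing $\xi$ has been discarded, and neither has any intersection of two of them. Follow the path from the root to a leaf whose range contains $\|z(\xi)\|_\infty$. At each node of the path, choose a block containing $\xi$. If one of these blocks is crossed, the first such block puts $\xi$ in a box of type (a) or (b). Otherwise $\xi$ lies in a box of type (c). The points $\xi$ just considered are dense in $J\setminus J_0$, and our family is a finite collection of closed sets. Hence it covers $J$.

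It remains to bound the weight. Type (a) contributes at most $(1+M)\nu(J)$. An uncrossed block $B$ produces at most $2M$ boxes of type (b), each contained in $B$. Ranges at the same depth have disjoint interiors, so by Lemma 6 type (b) contributes at most $8M^2H\nu(J)$. The leaves also have disjoint interiors, so by Lemmas 5 and 6 type (c) contributes at most $4M(1+6^rL)\nu(J)$. Both $H$ and $L$ are at most a constant depending on $d$ times $\log(2k)$. □

This completes the proof of Proposition 1.

## 5 Examples and Limits of the Certificate

We now examine the hypotheses of Proposition 1. In each example, every two scenarios are compatible and yet many plans are needed.

**Dependence on the Uncertainty Set**

**Proposition 3** *(1) For every polytope $\mathcal P$ with $K\ge3$ vertices, there is a problem (2.1) with $\mathrm{Pair}_1(\mathcal P)=0$, and $\mathrm{Adapt}_k(\mathcal P)=\mathrm{Robust}(\mathcal P)=1$ for all $k<K/2$.*

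*(2) For $d\ge3$, there is a problem (2.1) over a $d$-simplex, and a target, with $\nu(\mathcal P)=1$ and $\tau(\mathcal P)\ge2^{\lfloor(d+1)/4\rfloor}$.*

PROOF. (1) Let $\xi^1,\dots,\xi^K$ be the vertices. For each $l$, choose an affine function $f_l$ that equals one at $\xi^l$ and is nonpositive at the other vertices. With variables $x_0$ and $x_{ij}$ for $1\le i,j\le K$, consider
$$
\begin{array}{ll}\min: & x_0\\ \text{s.t.}: & x_0+\sum_{(i,j):\,l\in\{i,j\}}x_{ij}\ \ge\ f_l(\xi),\qquad 1\le l\le K\\ & x_0+\sum_{i,j}x_{ij}=1,\qquad x\ge0.\end{array}
$$
For scenarios $\xi=\sum_i\lambda_i\xi^i$ and $\omega=\sum_j\mu_j\xi^j$, take $x_0=0$ and $x_{ij}=\lambda_i\mu_j$. The left side of constraint $l$ is then at least $\max\{\lambda_l,\mu_l\}\ge\max\{f_l(\xi),f_l(\omega)\}$. Hence $\mathrm{Pair}_1(\mathcal P)=0$.

The plan $x_0=1$ serves every scenario. Any cheaper plan has some $x_{ij}>0$, and then it can serve the vertex $\xi^l$ only if $l\in\{i,j\}$. So at least $K/2$ plans are needed to achieve a cost below one.

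(2) We use the simplex problem from the hardness proof of [2], with a counting argument of the kind used in [6]. Minimize $\sum_ix_i$ subject to $x\ge\xi$, where $\xi$ is a probability vector in $\mathbb R^{d+1}$, and let $v=2$. The plan $\xi+\omega$ serves both $\xi$ and $\omega$, so $\nu(\mathcal P)=1$.

Let $t=\lfloor(d+1)/4\rfloor$. At least $\binom{4t}t$ scenarios are uniform on $t$ coordinates. A plan that serves any scenario is nonnegative, and so has at most $2t$ coordinates of size at least $1/t$. It therefore serves at most $\binom{2t}t$ of the uniform scenarios. The ratio of the two counts is at least $2^t$. □

Thus $C_d$ must grow at least exponentially with $d$. In dimensions two and three, a polytope with $K$ vertices has $s(\mathcal P)=O(K)$. In these dimensions the dependence on $K$ in Proposition 1 is therefore of the right order.

**Matrix Uncertainty and Discrete Variables**

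The definitions of Section 2 still make sense when $A$ depends affinely on $\xi$, or when $X$ is discrete. If $X$ is compact, the proof of Lemma 1 still applies, so the certificate is exact for a one-dimensional uncertainty set. What we lose is the Minkowski averaging in (F1), and without it the certificate fails in dimension two.

**Proposition 4** *Let $\mathcal P=[0,1]^2$ and $k\ge1$. In each of the following classes there is a problem with compact $X$ for which $\mathrm{Pair}_1(\mathcal P)=\mathrm{ReOpt}(\mathcal P)=0$ and $\mathrm{Adapt}_k(\mathcal P)=\mathrm{Robust}(\mathcal P)=1$:*

*(1) matrix uncertainty, with seven continuous variables and four uncertain constraints;*

*(2) right hand side uncertainty, with binary variables.*

PROOF. (1) Let $\delta=1/(4k)$, and consider
$$
\begin{array}{ll}\min: & x_0\\ \text{s.t.}: & |x_1\xi_2-y_1\xi_1-w_1|\le\delta x_1\\ & |x_2\xi_1-y_2\xi_2-w_2|\le\delta x_2\\ & x_0+x_1+x_2=1,\quad x\ge0,\quad y\in[-1,1]^2,\quad w\in[-2,2]^2.\end{array}
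$$
Any two scenarios lie on a line of the form $\xi_2=y_1\xi_1+w_1$ or $\xi_1=y_2\xi_2+w_2$, with coefficients in the allowed intervals. They are served at cost zero by setting $x_1=1$ or $x_2=1$, respectively, and the variables of the other constraint to zero.

The plan with $x_0=1$ and all other variables zero serves every scenario. A cheaper plan has $x_1>0$ or $x_2>0$, and so serves only scenarios in a strip that meets the square in area at most $2\delta$. Hence $k$ such plans cover at most half of the square.

(2) Divide the square into a grid of squares of side $1/(4k)$. Let $\mathcal R_1,\dots,\mathcal R_N$ be the convex hulls of all pairs of grid squares. Each has area at most $1/(2k)$, and any two scenarios lie in one of them. Minimize $x_0$ over binary vectors $(x_0,\dots,x_N)$ with sum one. Describe each $\mathcal R_j$ by affine inequalities $f(\xi)\le0$, scaled so that $f\le1$ on $\mathcal P$, and impose $1-x_j\ge f(\xi)$ for each of them. The plan $x_0=1$ serves every scenario at cost one, and the plan $x_j=1$ serves exactly $\mathcal R_j$ at cost zero. Again, $k$ plans of cost zero cover at most half of the square. □

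Our examples do not show that the logarithmic factor in Proposition 1 is needed. For axis-parallel boxes in dimension three and higher, the ratio of piercing number to packing number is unbounded ([15]). We do not know whether, for a fixed polytope of dimension $d\ge2$, the ratio $\tau(\mathcal P)/\nu(\mathcal P)$ is bounded over all problems (2.1).
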